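\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uT}{\underline{T}}

\begin{document}

\title{On the diagonal blocks in finite precision\\ block Lanczos computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greenbaum's theorem identifies the output of the finite precision Lanczos algorithm with the exact output for a larger matrix that has nearly the same eigenvalues. A block analogue requires a symmetric block tridiagonal matrix, but the diagonal blocks computed by the usual block Lanczos algorithm need not be symmetric. We ask which symmetric matrices should replace them. We consider all formulas $\alpha_j=v_j^TAv_j-\Phi(\beta_jv_{j-1}^Tv_j)$ with $\Phi$ linear and symmetric valued, used without deflation or reorthogonalization. We determine which of them are stable in Greenbaum's sense under worst-case local errors of relative size $\varepsilon$. Up to a trace term there is exactly one: the block $v_{j-1}\beta_j^T$ must be subtracted \emph{twice} before $\alpha_j$ is formed and symmetrized. With this formula, if $56k^2\varepsilon\le1$, then $k$ iterations are exact for a matrix whose eigenvalues lie within $56k^2\varepsilon\|A\|$ of those of $A$. This holds whatever the ranks of the blocks, although consecutive blocks may be far from orthogonal. Every formula outside the stable class can produce, in $\mathcal O(\log(1/\varepsilon))$ iterations, a Ritz value that exceeds the largest eigenvalue by a fixed fraction of $\|A\|$. For block size at least two, this applies to the classical formula and to the symmetrized usual formula. For these two, a single error suffices even when all blocks are well conditioned.
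\end{abstract}

\section{Introduction}

The Lanczos algorithm reduces a symmetric matrix $A$ to tridiagonal form by a three-term recurrence. Rounding errors destroy the global orthogonality of its basis vectors, but a local form of orthogonality survives. Paige \cite{Pa1976,Pa1980} proved this and built his theory of the computed Ritz values on it. Greenbaum \cite{Gr1989} then showed that the computed coefficients are those of an exact process for a larger matrix, with eigenvalues close to the eigenvalues of $A$. Recently Chen \cite{Ch2026} obtained such a model by iterating an augmentation due to Paige \cite{Pa2010}. The distance between the eigenvalues in his model is linear in the unit roundoff.

The block Lanczos algorithm \cite{GoUn1977} replaces the vectors by blocks of $p$ columns. \v{S}imonov\'a and Tich\'y \cite{SiTi2025} extended Greenbaum's construction to it under additional assumptions. Sinha \cite{Si2026} proved a block version of the model with copies of $A$. He applied it to an algorithm that combines Householder orthogonalization with singular value truncation and a varying block size. Practical codes also use additional orthogonalization; see \cite{GrLeSi1994}.

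The algorithm studied in \cite{SiTi2025} has none of these safeguards. Its analysis starts from two properties that are familiar for $p=1$: the computed block tridiagonal matrix is symmetric, and consecutive blocks are locally orthogonal. For $p>1$, however, the computed diagonal block $\alpha_j$ is not symmetric in general, and the two properties cannot always be had together. This raises a question that, as far as we know, has not been considered. \emph{Which symmetric matrix should be used as $\alpha_j$, and does the choice matter?}

We answer it for all formulas that correct $v_j^TAv_j$ by a linear function of $N_j=\beta_jv_{j-1}^Tv_j$, under worst-case local errors. Such a formula has a Greenbaum model for all inputs if and only if it has the form
\[
\alpha_j=v_j^TAv_j-N_j-N_j^T+\tr(N_j)\Psi,\qquad \Psi=\Psi^T,\quad 0\le\tr\Psi\le2 .
\]
The choice $\Psi=0$ costs one extra subtraction of blocks per iteration. It gives an algorithm that is provably stable with a fixed block size, no rank decisions and no reorthogonalization. The obvious choice, the symmetric part of the usual $\alpha_j$, is exponentially unstable for every $p\ge2$.

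Section~\ref{sec:alg} introduces the formulas and compares them on a small example. In Section~\ref{sec:fp} we specify the errors and state the classification. Section~\ref{sec:model} constructs the model for the stable formulas. The construction is that of \cite{Ch2026,Si2026}, and our contribution there is to identify formulas for which it needs no assumption on the blocks. Section~\ref{sec:fail} proves that all other formulas fail.

The symbol $\|\cdot\|$ denotes the 2-norm, $\|\cdot\|_F$ the Frobenius norm and $\kappa(\cdot)$ the 2-norm condition number. We write $e_j$ for the $j$th block column, of width $p$, of an identity matrix. Subscripts of partitioned matrices refer to $p\times p$ blocks.

\section{The block Lanczos algorithm}\label{sec:alg}

Let $A\in\mathbb R^{n\times n}$ be symmetric and let $v_1\in\mathbb R^{n\times p}$ have orthonormal columns. We set $v_0=0$ and $\beta_1=0$. Iteration $j$ chooses $\alpha_j\in\mathbb R^{p\times p}$ and computes a QR factorization
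\[
v_{j+1}\beta_{j+1}=Av_j-v_{j-1}\beta_j^T-v_j\alpha_j .
\]
We do not assume that the right-hand side has full rank. If it does not, then $\beta_{j+1}$ is singular and $v_{j+1}$ is any orthonormal factor that the QR routine returns.

Let $V_k=[v_1,\dots,v_k]$. Let $T_k$ be block tridiagonal, with diagonal blocks $\alpha_1,\dots,\alpha_k$, subdiagonal blocks $\beta_2,\dots,\beta_k$ and their transposes above the diagonal. Its eigenvalues are the Ritz values. Appending the block row $\beta_{k+1}e_k^T$ to $T_k$ gives $\uT_k$, and $AV_k=V_{k+1}\uT_k$.

\subsection{The diagonal blocks}

Two products measure the overlap of consecutive blocks,
\[
K_j=v_{j-1}^Tv_j\,\beta_j,\qquad N_j=\beta_j\,v_{j-1}^Tv_j .
\]
Local orthogonality means that $K_j$ is small; see \cite[(11)]{SiTi2025}. The two products coincide for $p=1$. In general they have the same trace, and $N_j=\beta_jK_j\beta_j^{-1}$ when $\beta_j$ is nonsingular.

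The usual formula, used in \cite{SiTi2025,TiMeSi2025}, is that of modified Gram--Schmidt,
\begin{equation}\label{eq:mgs}
\alpha_j=v_j^T(Av_j-v_{j-1}\beta_j^T)=v_j^TAv_j-N_j^T .
\end{equation}
It is symmetric only if $N_j$ is. We study its symmetric alternatives.

\begin{defn}
A \emph{rule} is a linear map $\Phi$ from $\mathbb R^{p\times p}$ to the symmetric $p\times p$ matrices. It prescribes $\alpha_j=v_j^TAv_j-\Phi(N_j)$.
\end{defn}

All rules agree in exact arithmetic with blocks of full rank, because then $N_j=0$. Keeping one triangle of \eqref{eq:mgs} and reflecting it is a rule. So is
\[
\Phi_\tau(N)=\tfrac\tau2\,(N+N^T),\qquad \tau\in\mathbb R,
\]
which Algorithm~\ref{alg} implements. The value $\tau=0$ gives the classical formula $\alpha_j=v_j^TAv_j$, and $\tau=1$ gives the symmetric part of \eqref{eq:mgs}. We call $\Phi_2$ the \emph{balanced} rule.

\begin{algorithm}[ht]
\caption{Block Lanczos with the rule $\Phi_\tau$}\label{alg}
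\begin{algorithmic}[1]
\Require $A$, $v_1$, $\tau$
\For{$j=1,2,\dots$}
\State $y=v_{j-1}\beta_j^T$, \quad $z=Av_j$
\State $\gamma=v_j^T(z-\tau y)$, \quad $\alpha_j=(\gamma+\gamma^T)/2$
\State $v_{j+1}\beta_{j+1}=z-y-v_j\alpha_j$ \Comment{Householder QR}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A small example}\label{sec:ex}

The formulas differ even in exact arithmetic once a block loses rank. Let $\ell_1,\dots,\ell_6$ be the coordinate vectors of $\mathbb R^6$, and set
\[
a=3\ell_1+\ell_3+\ell_4+\ell_5,\qquad A=a\ell_2^T+\ell_2a^T,\qquad
v_1=\left[\tfrac12(\ell_1+\ell_3+\ell_4+\ell_5),\ \ell_6\right].
\]
The nonzero eigenvalues of $A$ are $\pm\sqrt{12}$. We have $Av_1=[3\ell_2,0]$ and $\alpha_1=0$. Up to signs, Householder QR returns $v_2=[\ell_2,\ell_1]$ and $\beta_2=\diag(3,0)$. Hence
\[
K_2=0,\qquad N_2=\begin{bmatrix}0&3/2\\0&0\end{bmatrix},\qquad
v_2^TAv_2=\begin{bmatrix}0&3\\3&0\end{bmatrix}.
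\]
For each formula below, the nonzero eigenvalues $\theta$ of $T_2$ satisfy $\theta^2=9+\pi$, where $\pi$ is the product of the two off-diagonal entries of $\alpha_2$.
\[
\begin{array}{c|cccc}
\text{formula}&\eqref{eq:mgs}&\Phi_0&\Phi_1&\Phi_2\\\hline
\theta^2&13.5&18&14.0625&11.25
\end{array}
\]
Only the balanced rule keeps the Ritz values in $[-\sqrt{12},\sqrt{12}]$.

\section{The finite precision block Lanczos algorithm}\label{sec:fp}

In the presence of errors the recurrence becomes
\begin{equation}\label{eq:rec}
Av_j=v_{j-1}\beta_j^T+v_j\alpha_j+v_{j+1}\beta_{j+1}+f_j,\qquad j=1,\dots,k .
\end{equation}

\begin{defn}
An \emph{$\varepsilon$-run} of length $k$ for $A$ and $\Phi$ consists of blocks $v_1,\dots,v_{k+1}$ with $v_j^Tv_j=I$, symmetric matrices $\alpha_1,\dots,\alpha_k$, and matrices $\beta_2,\dots,\beta_{k+1}$. They satisfy \eqref{eq:rec} and, for $j\le k$,
\[
\alpha_j=v_j^TAv_j-\Phi(N_j)+h_j,\qquad
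\|f_j\|,\|h_j\|\le\varepsilon\max(\|A\|,\|\beta_j\|).
\]
\end{defn}

This definition covers floating point arithmetic without underflow or overflow. Let $\mathbf u$ be the unit roundoff. For an input $w$ of any rank, Householder QR returns $\tilde q$ and $\beta$ such that some $q$ with exactly orthonormal columns satisfies
\[
\|\tilde q-q\|\le c\,\mathbf u,\qquad \|w-q\beta\|\le c\,\mathbf u\|w\|,
\]
where $c$ depends only on $n$ and $p$; see \cite[Section~19.3]{Hi2002}. We take this $q$ as $v_{j+1}$. The remaining operations of iteration $j$ are a fixed number of sums and products. Their errors are at most a constant times $\mathbf u\max(\|A\|,\|\beta_j\|)$. The stored coefficients therefore form an $\varepsilon$-run, with $\varepsilon/\mathbf u$ bounded in terms of $n$, $p$ and $\Phi$.

\begin{defn}
The coefficients $\uT_k$ have a \emph{model of radius $\delta$} if there are a symmetric matrix $\hat A$ and a matrix $\hat V_{k+1}=[\hat V_k,\hat v_{k+1}]$ with orthonormal columns such that
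\[
\hat A\hat V_k=\hat V_{k+1}\uT_k
\]
and every eigenvalue of $\hat A$ is within $\delta$ of an eigenvalue of $A$.
\end{defn}

In a model, $T_k=\hat V_k^T\hat A\hat V_k$. A model of radius $\delta$ thus requires
\begin{equation}\label{eq:nec}
\lambda_{\max}(T_k)\le\lambda_{\max}(A)+\delta .
\end{equation}

\subsection{Local orthogonality}

Multiplying \eqref{eq:rec} by $v_j^T$ gives
\begin{equation}\label{eq:local}
K_{j+1}=v_j^TAv_j-N_j^T-\alpha_j-v_j^Tf_j .
\end{equation}
Formula \eqref{eq:mgs} makes the right-hand side small. If $\alpha_j$ is symmetric and $f_j=0$, then instead $K_{j+1}-K_{j+1}^T=N_j-N_j^T$. In the example of Section~\ref{sec:ex}, every symmetric $\alpha_2$ therefore gives $\|K_3\|\ge3/4$. Symmetry and local orthogonality are incompatible there.

Under the rule $\Phi_1$, the loss of local orthogonality needs no rank deficiency. It follows a simple law.

\begin{thm}\label{thm:growth}
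Let iteration $j$ be performed exactly with the rule $\Phi_1$. Then $K_{j+1}$ is skew-symmetric. If $K_j$ is skew-symmetric and $\beta_j$ is nonsingular, then $\|K_{j+1}\|_F\ge\|K_j\|_F$. If in addition $p=2$, then
\[
\|K_{j+1}\|=\tfrac12\left(\kappa(\beta_j)+\kappa(\beta_j)^{-1}\right)\|K_j\| .
\]
\end{thm}

\begin{proof}
By \eqref{eq:local}, $K_{j+1}=(N_j-N_j^T)/2$. Let $\beta_j=P\Sigma Q^T$ be a singular value decomposition, with singular values $\sigma_a$. Then $N_j=P\Sigma(Q^TK_jQ)\Sigma^{-1}P^T$, and $Q^TK_jQ$ is skew-symmetric. The entry $(a,b)$ of $P^TK_{j+1}P$ is therefore the entry $(a,b)$ of $Q^TK_jQ$ multiplied by $(\sigma_a/\sigma_b+\sigma_b/\sigma_a)/2\ge1$.
\end{proof}

The inequality is the Frobenius norm case of one in \cite{CoPoRe1990}. For $p=2$ and $\kappa(\beta_j)=10$, an error present in $K_j$ is amplified by more than $10^{16}$ in 23 iterations.

\subsection{The stable rules}

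Loss of local orthogonality does not by itself exclude a model. The next theorem, our main result, says exactly which rules have one.

\begin{thm}\label{thm:main}
Let $p\ge1$ and let $\Phi$ be a rule.
\begin{enumerate}
\item[(i)] Suppose that, for all $N$,
\begin{equation}\label{eq:class}
\Phi(N)=N+N^T-\tr(N)\Psi,\qquad\text{where }\Psi=\Psi^T\text{ and }0\le\tr\Psi\le2 .
\end{equation}
Then, for every symmetric $A$, every $\varepsilon$-run of length $k$ has a model of radius
\[
\delta=56k^2\,(1+2pk\|\Psi\|)\,\varepsilon\|A\|,
\]
provided that $\delta\le\|A\|$.
\item[(ii)] Suppose that $\Phi$ is not of the form \eqref{eq:class}. Then there are $c,C>0$, depending only on $\Phi$, with the following property. For every $\varepsilon\in(0,1/2]$ there are a symmetric $A\ne0$ and an $\varepsilon$-run of length $k\le C\log(1/\varepsilon)$, with upper triangular $\beta_j$, such that
\begin{equation}\label{eq:fail}
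\lambda_{\max}(T_k)\ge\lambda_{\max}(A)+c\|A\| .
\end{equation}
\end{enumerate}
\end{thm}

By \eqref{eq:nec}, the runs in (ii) have no model of radius less than $c\|A\|$. The theorem thus leaves no intermediate case.

For $p=1$ every rule is some $\Phi_\tau$, and \eqref{eq:class} reads $0\le\tau\le2$. This range contains the two variants $\tau=0,1$ analysed by Paige \cite{Pa1976}. For $p\ge2$, testing \eqref{eq:class} on matrices with a single off-diagonal entry shows that only $\tau=2$ remains. It also excludes the two rules that keep one triangle of \eqref{eq:mgs}. The choice $\Psi=I/p$ is stable for every $p$, and it reduces to \eqref{eq:mgs} for $p=1$.

\section{Model of finite precision computations}\label{sec:model}

In this section we prove part (i) of Theorem~\ref{thm:main}. By \eqref{eq:local}, the balanced rule gives $K_{j+1}\approx N_j$. Neither side need be small, but the construction of the model uses only their difference.

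The commutator in the following proof is Paige's \cite{Pa1976,Pa1980}. The stacking argument is Chen's \cite{Ch2026}, and its block form appears in \cite[Theorem~6]{Si2026}. We give the details because we need the result under the hypothesis \eqref{eq:bal}.

\begin{thm}\label{thm:model}
Let \eqref{eq:rec} hold with $v_j^Tv_j=I$ for $j\le k+1$ and with symmetric $\alpha_j$. Suppose that
\begin{equation}\label{eq:bal}
\|f_j\|\le\eta,\qquad\|\alpha_j-v_j^TAv_j+N_j+N_j^T\|\le\eta,\qquad j=1,\dots,k .
\end{equation}
Then $\uT_k$ has a model with $\hat A=I_{k+1}\otimes A+\Delta$ and $\|\Delta\|\le28k^2\eta$. Its starting block is $\hat v_1=[v_1^T,0,\dots,0]^T$, and its radius is $28k^2\eta$.
\end{thm}

\begin{proof}
Write $V=V_k$, $V_+=V_{k+1}$, $\uT=\uT_k$ and $F=[f_1,\dots,f_k]$. Let $V_+^TV_+=I+R_++R_+^T$ with $R_+$ strictly block upper triangular. Let $R$ be the leading $kp\times kp$ submatrix of $R_+$. We first bound
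\[
Y=R_+\uT-\uT R .
\]
Both products have zero blocks for $i>j$. On the diagonal, $Y_{jj}=K_{j+1}-N_j$, and so $\|Y_{jj}\|\le2\eta$ by \eqref{eq:local} and \eqref{eq:bal}. For $i<j$, we expand $v_i^TAv_j$ once by the recurrence for $v_j$ and once by that for $v_i$. This gives
\[
(\uT+R_+\uT)_{ij}+v_i^Tf_j=v_i^TAv_j=(\uT+\uT R)_{ij}+f_i^Tv_j ,
\]
so that $\|Y_{ij}\|\le2\eta$. Altogether $\|Y\|\le2k\eta$.

Next, let $Z_+=(I+R_+)^{-1}$ and $S_+=I-Z_+$, with leading $kp\times kp$ submatrices $Z$ and $S$. The matrix $S_+$ is strictly block upper triangular, so $S_+^{k+1}=0$ and $S^k=0$. Moreover,
\begin{equation}\label{eq:tel}
I-S_+^TS_+=Z_+^T(I+R_++R_+^T)Z_+=(V_+Z_+)^T(V_+Z_+).
\end{equation}
Hence $\|S_+\|\le1$, $\|V_+Z_+\|\le1$ and $\|Z_+\|\le2$.

Define $\hat V_{k+1}$ by stacking the matrices $V_+Z_+S_+^l$ for $l=0,\dots,k$. By \eqref{eq:tel}, the sum that gives $\hat V_{k+1}^T\hat V_{k+1}$ telescopes to $I$. The first $k$ block columns, $\hat V_k$, are the stack of the matrices $VZS^l$. The first block column is as stated, because $Z_+e_1=e_1$ and $S_+e_1=0$.

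Put $E=Z_+YZ$. Then $\|E\|\le8k\eta$ and
\[
\uT Z-Z_+\uT=E,\qquad \uT S-S_+\uT=-E .
\]
Using these relations and $AV=V_+\uT+F$, we obtain
\[
AVZS^l-V_+Z_+S_+^l\uT=(V_+Z_+Y+F)ZS^l-\sum_{i=0}^{l-1}V_+Z_+S_+^{l-1-i}ES^i .
\]
The stack of the left-hand sides is $\hat F=(I_{k+1}\otimes A)\hat V_k-\hat V_{k+1}\uT$. The first term on the right has norm at most $6k\eta$ and vanishes for $l=k$, so its stack has norm at most $6k^{3/2}\eta$. For fixed $i$, the stack of $V_+Z_+S_+^{l-1-i}$ over $l>i$ is a submatrix of $\hat V_{k+1}$. Each of the $k$ values of $i$ therefore contributes at most $\|E\|$. It follows that $\|\hat F\|\le14k^2\eta$.

Finally, $\hat V_k^T\hat F=\hat V_k^T(I_{k+1}\otimes A)\hat V_k-T_k$ is symmetric. So is
\[
\Delta=-\hat F\hat V_k^T-\hat V_k\hat F^T(I-\hat V_k\hat V_k^T).
\]
This matrix satisfies $\Delta\hat V_k=-\hat F$ and $\|\Delta\|\le2\|\hat F\|$. Weyl's inequality gives the radius.
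\end{proof}

To apply this theorem we must control the trace term. We must also bound $\|\beta_j\|$, on which the errors depend. The model itself supplies the second bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We show by induction on $j\le k$ that $\|\beta_j\|\le2\|A\|$ and that the first $j$ iterations have a model of radius $\delta$. Recall that $\beta_1=0$.

Suppose that $\|\beta_i\|\le2\|A\|$ for $i\le j$. Then $\|f_i\|,\|h_i\|\le2\varepsilon\|A\|$ for $i\le j$. Taking traces in \eqref{eq:local} and using $\tr K_{i+1}=\tr N_{i+1}$, we get
\[
\tr N_{i+1}=(1-\tr\Psi)\tr N_i-\tr(h_i+v_i^Tf_i).
\]
Since $|1-\tr\Psi|\le1$ and $N_1=0$, it follows that $|\tr N_i|\le4pk\varepsilon\|A\|$ for $i\le j$. Now
\[
\alpha_i-v_i^TAv_i+N_i+N_i^T=h_i+\tr(N_i)\Psi ,
\]
so the first $j$ iterations satisfy \eqref{eq:bal} with $\eta=2(1+2pk\|\Psi\|)\varepsilon\|A\|$. Theorem~\ref{thm:model} gives a model of radius $\delta$. In this model $\beta_{j+1}=\hat v_{j+1}^T\hat A\hat v_j$. Hence $\|\beta_{j+1}\|\le\|A\|+\delta\le2\|A\|$, which completes the induction.
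\end{proof}

\subsection{Ritz values}

The usual consequences of a model now hold with no assumption on the ranks of the blocks.

\begin{cor}\label{cor:ritz}
Under the assumptions of Theorem~\ref{thm:main}(i), the following statements hold.
\begin{enumerate}
\item[(a)] All Ritz values lie in $[\lambda_{\min}(A)-\delta,\lambda_{\max}(A)+\delta]$.
\item[(b)] If $T_ks=\theta s$ and $\|s\|=1$, then $\theta$ is within $\|\beta_{k+1}e_k^Ts\|+\delta$ of an eigenvalue of $A$.
\item[(c)] A closed interval that contains $p+1$ Ritz values, counted with multiplicity, is within $\delta$ of an eigenvalue of $A$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from $T_k=\hat V_k^T\hat A\hat V_k$. Part (b) follows from $\|(\hat A-\theta I)\hat V_ks\|=\|\beta_{k+1}e_k^Ts\|$. For (c), write the interval as $[\mu-r,\mu+r]$. The corresponding eigenvectors of $T_k$ have a combination $x$ with $\|x\|=1$ and $e_k^Tx=0$. Then $\|(\hat A-\mu I)\hat V_kx\|=\|(T_k-\mu I)x\|\le r$, so the interval contains an eigenvalue of $\hat A$.
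\end{proof}

Unlike the bound \cite[(13)]{SiTi2025}, part (b) does not involve the norm of the computed Ritz vector. Part (c) shows that an improper cluster in the sense of \cite[Definition~1]{SiTi2025} has at most $p$ members, if the tolerance for being proper is at least $\delta/\|A\|$.

\subsection{Two related algorithms}\label{sec:related}

First, suppose that the nonsymmetric formula \eqref{eq:mgs} is used in the recurrence and that $T_k$ is symmetrized only afterwards. Let $f_j$ and the error in \eqref{eq:mgs} have norms at most $\eta$, and let $\kappa(\beta_j)\le\chi$ for $2\le j\le k$, where $\chi\ge1$. By \eqref{eq:local}, $\|K_j\|\le2\eta$, and hence $\|N_j\|\le2\chi\eta$. Replacing $\alpha_j$ by its symmetric part changes $f_j$ by at most $3\chi\eta$. The new coefficients satisfy \eqref{eq:bal} with $4\chi\eta$ in place of $\eta$, so they have a model of radius $112k^2\chi\eta$. Symmetrizing afterwards is thus safe for well conditioned blocks. The example of Section~\ref{sec:ex} shows that some condition on the blocks is needed.

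Second, the balanced rule is implicit in Dubrulle's block conjugate gradient algorithm \cite{Du2001}, called DR-BCG in \cite{SiTi2025}. With $s_0=w_0$, $w_j^Tw_j=I$ and $d_j=s_j^TAs_j$ nonsingular, its recurrences are
\[
As_j=(w_j-w_{j+1}\zeta_{j+1})d_j,\qquad s_j=w_j+s_{j-1}\zeta_j^T .
\]
Set $\zeta_0=0$. Eliminating $s_j$ gives \eqref{eq:rec} with no errors and with
\[
v_{j+1}=w_j,\qquad\beta_{j+1}=-\zeta_jd_{j-1},\qquad\alpha_{j+1}=d_j+\zeta_jd_{j-1}\zeta_j^T ;
\]
compare \cite{TiMeSi2025} for blocks of full rank. The first recurrence gives
\[
\zeta_js_{j-1}^TAw_j=-N_{j+1}-\zeta_jd_{j-1}\zeta_j^T .
\]
Expanding $d_j=s_j^TAs_j$ by the second then yields $\alpha_{j+1}=w_j^TAw_j-N_{j+1}-N_{j+1}^T$. No orthogonality between different blocks was used.

\section{Rules without a model}\label{sec:fail}

In this section we prove part (ii) of Theorem~\ref{thm:main}. The deviation of a rule from the balanced one is the symmetric valued linear map
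\[
\Omega(N)=\Phi(N)-N-N^T .
\]
Following an error through the algorithm for a given $A$ is a nonlinear problem. We avoid it by prescribing the coefficients first. The Gram matrix of the blocks then satisfies a linear recurrence, and $A$ can be chosen last.

\subsection{Construction of $A$}

Let $k\ge2$. Let $T^0$ be a symmetric block tridiagonal matrix of order $kp$, with zero diagonal blocks and with subdiagonal blocks $\beta_2,\dots,\beta_k$ of norm at most one. Then $\|T^0\|\le2$.

For a strictly block upper triangular $R$, put $N_j=\beta_jR_{j-1,j}$ and $K_j=R_{j-1,j}\beta_j$ for $j\ge2$, and put $N_1=0$. Let $D=\diag(D_1,\dots,D_k)$, where $D_1$ is symmetric and $D_j=\Omega(N_j)$ for $j\ge2$. We call $(R,D)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(RT^0-T^0R-D)e_j=0,\qquad j=1,\dots,k-1 .
\end{equation}
Every real multiple of an admissible pair is admissible.

\begin{lem}\label{lem:real}
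Let $(R,D)$ be admissible, with $D_k\ne0$ and $\|R\|,\|D\|\le\Gamma\|D_k\|$. Then there are a symmetric $A$ of order $kp$, with $1\le\|A\|\le192\Gamma^2$, and a run of length $k$ for $A$ and $\Phi$ with the given $\beta_2,\dots,\beta_k$, such that
\[
\lambda_{\max}(T_k)\ge\lambda_{\max}(A)+2^{-21}\Gamma^{-6}\|A\| .
\]
The run has $\kappa(V_k)\le\sqrt3$. All its errors vanish except possibly $h_1$, and $\|h_1\|\le\|D_1\|/\|D_k\|$.
\end{lem}

\begin{proof}
Note that $\Gamma\ge1$. Scale the pair so that $\|D_k\|=1$ and $D_ky=-y$ for a unit vector $y$. Set
\[
x_0=e_ky,\qquad M=64\Gamma^2,\qquad s=\frac1{16M\Gamma^2},\qquad T=T^0+Mx_0x_0^T .
\]
The last diagonal block of $T^0$ does not enter \eqref{eq:adm}, so \eqref{eq:adm} holds for $T$ as well. Define
\[
G=I+s(R+R^T),\qquad H=T+s(TR+R^TT+D).
\]
Since $s\Gamma\le2^{-10}$, we have $\frac12I\preceq G\preceq\frac32I$. Let $V_k=G^{1/2}$ and $A=V_k^{-1}HV_k^{-1}$. Then $\kappa(V_k)\le\sqrt3$. From $M\le\|T\|\le M+2$ we obtain $1\le\|A\|\le3M$.

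We check that this defines a run with $T_k=T$. We have $v_j^Tv_j=G_{jj}=I$ and $\beta_jv_{j-1}^Tv_j=sN_j$. By \eqref{eq:adm}, $He_j=GTe_j$ for $j<k$, which is $Av_j=V_kTe_j$. This is \eqref{eq:rec} with $f_j=0$. For $j=k$ we define $v_{k+1}\beta_{k+1}$ by an exact QR factorization. Further,
\[
v_j^TAv_j=H_{jj}=\alpha_j+s(N_j+N_j^T+D_j).
\]
For $j\ge2$ the last term is $\Phi(sN_j)$, so $h_j=0$. For $j=1$ we get $h_1=-sD_1$.

It remains to compare the largest eigenvalues. Let $\theta=\lambda_{\max}(T)\in[M,M+2]$ and $L=\theta I-T$. Then $0\preceq L\preceq2MI$ and
\[
\theta G-H=L+s(LR+R^TL)-sD .
\]
For a unit vector $x$, the Cauchy--Schwarz inequality gives
\[
2s|x^TLRx|\le\tfrac12x^TLx+2s^2\|L\|\Gamma^2\le\tfrac12x^TLx+\tfrac s4 ,
\]
and therefore
\begin{equation}\label{eq:form}
x^T(\theta G-H)x\ge\tfrac12x^TLx-\tfrac s4-s\,x^TDx .
\end{equation}
If $x^TLx>2$, the right-hand side is at least $1-s/4-s\Gamma\ge s/4$.

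Otherwise, let $\varphi\in[0,\pi/2]$ be the angle between the lines spanned by $x$ and $x_0$. Since $x^TLx\ge M\sin^2\varphi-2$, we have $\sin\varphi\le1/(4\Gamma)$. The matrix $xx^T-x_0x_0^T$ has trace norm $2\sin\varphi$. Hence
\[
x^TDx\le x_0^TDx_0+2\Gamma\sin\varphi\le-\tfrac12 ,
\]
and the right-hand side of \eqref{eq:form} is again at least $s/4$.

Thus $\theta I-A\succeq\frac s4G^{-1}\succeq\frac s6I$. Finally, $s/6\ge s\|A\|/(18M)\ge2^{-21}\Gamma^{-6}\|A\|$.
\end{proof}

When all $\beta_j$ are nonsingular, \eqref{eq:adm} is the recurrence
\begin{equation}\label{eq:R}
(Re_{j+1})\beta_{j+1}=T^0Re_j-(Re_{j-1})\beta_j^T+e_jD_j,\qquad Re_0=Re_1=0 .
\end{equation}
It has the form of the recurrence used to monitor orthogonality in \cite{GrLeSi1994}. For every symmetric $D_1$ it determines an admissible pair. Its $j$th block row reads
\begin{equation}\label{eq:K}
K_{j+1}=N_j+D_j .
\end{equation}

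\subsection{Necessity of the form \eqref{eq:class}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose first that $\Omega(ab^T)\ne0$ for some unit vectors $a\perp b$ in $\mathbb R^p$. Let $\ell$ be the last coordinate vector of $\mathbb R^p$, and take
\[
k=2,\qquad\beta_2=a\ell^T,\qquad R_{12}=\ell b^T,\qquad D_1=0 .
\]
Then $\beta_2$ is upper triangular and $R_{12}\beta_2=0$, so \eqref{eq:adm} holds. Moreover, $N_2=ab^T$ and $D_2\ne0$. Lemma~\ref{lem:real} gives a run without any errors that satisfies \eqref{eq:fail}.

Now suppose that $\Omega(ab^T)=0$ whenever $a\perp b$. These matrices $ab^T$ span the matrices of trace zero. Indeed, for distinct coordinate vectors $\ell_i,\ell_j$ they include $\ell_i\ell_j^T$ and $(\ell_i+\ell_j)(\ell_i-\ell_j)^T$. Hence $\Omega(N)=-\tr(N)\Psi$ with the symmetric matrix $\Psi=-\Omega(I)/p$. Since \eqref{eq:class} fails, the number $g=1-\tr\Psi$ satisfies $|g|>1$.

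Take $\beta_j=I$ and $D_1=\Psi$. Then $N_j=K_j$, and \eqref{eq:K} gives $\tr K_j=(1-g)g^{j-2}$ for $j\ge2$. Consequently $D_j=(g-1)g^{j-2}\Psi$ for $j\ge2$, and
\[
\|D_i\|\le C_1|g|^{i-k}\|D_k\|,\qquad1\le i\le k,
\]
with $C_1=\max(1,|g|/|g-1|)$. The solution of \eqref{eq:R} is
\[
Re_{j+1}=\sum_{i=1}^jU_{j-i}(T^0/2)\,e_iD_i ,
\]
where $U_m$ is the Chebyshev polynomial of the second kind. Since $\|U_m(T^0/2)\|\le m+1$,
\[
\|R\|\le\sum_{i=1}^{k-1}(k-i)^2\|D_i\|\le C_1\|D_k\|\sum_{m=1}^\infty m^2|g|^{-m}.
\]
Lemma~\ref{lem:real} thus applies with a constant $\Gamma$ that does not depend on $k$. It gives an $\varepsilon$-run as soon as $C_1|g|^{1-k}\le\varepsilon$. The smallest such $k\ge2$ is at most $C\log(1/\varepsilon)$.
\end{proof}

The first case does not depend on $\beta_2$ being exactly singular. Replace $\beta_2$ by $\beta_2+tI$ and keep everything else. For small $t\ne0$ this is an $\varepsilon$-run with nonsingular $\beta_2$, and its Ritz values have moved by at most $|t|$.

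\subsection{Well conditioned blocks}

One might hope that a test for rank deficiency would make the rules $\Phi_0$ and $\Phi_1$ safe. The last theorem shows that a test at the level of the rounding errors cannot do so.

\begin{thm}\label{thm:well}
Let $p\ge2$ and $\tau\ne2$. There are $c,C>0$, depending only on $p$ and $\tau$, such that for every $\varepsilon\in(0,1/2]$ there are a symmetric $A\ne0$ and an $\varepsilon$-run for $\Phi_\tau$ of length $k\le C\log(1/\varepsilon)$ with the following properties.
\begin{enumerate}
\item[(a)] The only error is the one in $\alpha_1$.
\item[(b)] For $2\le j\le k$, the block $\beta_j$ is positive diagonal, with $\kappa(\beta_j)\le C$ and $\sigma_{\min}(\beta_j)\ge c\|A\|$. Moreover, $\kappa(V_k)\le\sqrt3$.
\item[(c)] $\lambda_{\max}(T_k)\ge\lambda_{\max}(A)+c\|A\|$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $t=\tau/2$, so that $\Omega(N)=(t-1)(N+N^T)$, and set
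\[
q=|t-1|,\qquad\Lambda=\frac{2(|t|+q)}q,\qquad\rho=\max\left(\Lambda,\frac{144}{q^2}\right),\qquad g=\frac{q\rho}2 .
\]
Then $\Lambda\ge2$ and $g\ge6\sqrt\rho$. Let
\[
\beta_j=\begin{cases}\diag(1,\rho^{-1},1,\dots,1),&j\text{ even},\\ \diag(\rho^{-1},1,1,\dots,1),&j\text{ odd}.\end{cases}
\]
Let $D_1$ have ones in the positions $(1,2)$ and $(2,1)$ and zeros elsewhere. Define $(R,D)$ by \eqref{eq:R}.

We first show that $D_j$ grows at least at the rate $g$. By \eqref{eq:K}, $K_2=D_1$ and $K_{j+1}=tN_j+(t-1)N_j^T$ for $j\ge2$. Hence $K_j$ can be nonzero only in those two positions. The map $K_j\mapsto N_j=\beta_jK_j\beta_j^{-1}$ multiplies one of the two entries, $x_j$, by $\rho$. It divides the other, $y_j$, by $\rho$. The two positions exchange roles in each iteration. Thus $x_2=y_2=1$ and
\[
x_{j+1}=(t-1)\rho x_j+\frac{t\,y_j}\rho,\qquad
y_{j+1}=t\rho x_j+\frac{(t-1)y_j}\rho,\qquad
\|D_j\|=q\left|\rho x_j+\frac{y_j}\rho\right| .
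\]
Suppose that $|y_j|\le\Lambda|x_j|$. Since $|t|\le q\Lambda/2$ and $\rho\ge\Lambda$, we have $|ty_j|/\rho\le g|x_j|$. It follows that
\[
|x_{j+1}|\ge g|x_j|,\qquad|y_{j+1}|\le(|t|+q)\rho|x_j|=\Lambda g|x_j|\le\Lambda|x_{j+1}| .
\]
By induction these inequalities hold for all $j\ge2$. They also give $g|x_j|\le\|D_j\|\le3g|x_j|$. Together with $\|D_1\|=1$, this yields
\begin{equation}\label{eq:D}
\|D_i\|\le3g^{i-k}\|D_k\|,\qquad1\le i\le k .
\end{equation}

We next show that \eqref{eq:R} propagates each $D_i$ at a slower rate. Fix $l\le p$. Let $r_j$ be the $l$th column of $Re_j$, and let $b_j$ be the $l$th diagonal entry of $\beta_j$. Put $P_1=1$, $P_j=b_2\cdots b_j$ and $a_j=P_j\|r_j\|$, so that $a_1=0$, and let $a_0=0$. Since $b_j\le1$, the recurrence \eqref{eq:R} implies
\[
a_{j+1}\le2a_j+a_{j-1}+P_j\|D_j\| .
\]
By induction, $a_{j+1}\le\sum_{i\le j}3^{j-i}P_i\|D_i\|$. Of two consecutive numbers $b_j$, at most one equals $\rho^{-1}$, so $P_i/P_{j+1}\le\rho^{1+(j-i)/2}$. Using $3\sqrt\rho\le g/2$ and \eqref{eq:D}, we obtain
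\[
\|r_{j+1}\|\le\rho\sum_{i\le j}(g/2)^{j-i}\|D_i\|\le6\rho\,g^{j-k}\|D_k\| .
\]
Summing over $l$ and over $j<k$ gives $\|R\|\le6p\rho\|D_k\|$.

Lemma~\ref{lem:real} now applies with $\Gamma=6p\rho$, which does not depend on $k$. By \eqref{eq:D}, it gives an $\varepsilon$-run as soon as $3g^{1-k}\le\varepsilon$. Properties (a) and (c) are part of the lemma. For (b), note that $\kappa(\beta_j)=\rho$ and $\sigma_{\min}(\beta_j)=\rho^{-1}\ge\|A\|/(192\Gamma^2\rho)$.
\end{proof}

In these runs the block Krylov subspace generated by $A$ and $v_1$ has the full dimension $kp$, as assumed in \cite{SiTi2025}. Comparison with Section~\ref{sec:related} shows that the timing of the symmetrization matters. With well conditioned blocks it is harmless after the computation, but it can be fatal inside the recurrence.

\section{Conclusions}

The formulas for $\alpha_j$ that agree in exact arithmetic with blocks of full rank behave very differently in finite precision. We have classified the symmetric linear ones under worst-case local errors. The stable rules are those that keep $v_j^Tv_{j+1}\beta_{j+1}$ close to $\beta_jv_{j-1}^Tv_j$. For $p=1$ this relation amounts to local orthogonality. For $p\ge2$ it can hold while local orthogonality is lost, and it still yields Greenbaum's model. Algorithm~\ref{alg} with $\tau=2$ maintains it at almost no additional cost.

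Our negative results concern errors of admissible size. We have not shown that a particular rounding mode produces them, although Theorem~\ref{thm:growth} shows that the amplification under $\Phi_1$ needs no special input. The constants and the power of $k$ have not been optimized. The classification does not cover nonlinear formulas, or algorithms that modify $v_{j+1}$ by reorthogonalization or deflation. An experimental comparison of the balanced rule with such algorithms remains to be done.

\end{document}
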